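# A Converse to Gerber's Theorem on Dividend Barriers for Markovian Claim Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerber proved that a barrier dividend strategy is optimal in the compound Poisson model with exponential claims. This remains true, with one barrier per phase, for independent phase-type interclaim times with observed phases. We prove a converse. Let exponential claims arrive according to a finite Markovian arrival process with observed phases, and suppose that every phase in which a claim can occur can also be entered at a claim. Then phase-wise barriers are optimal for all discount rates and all phase-dependent premium rates if and only if the model is a renewal model, meaning that the phase entered at a claim is independent of the phase that was left. Under the same assumptions and with a constant premium rate, any correlation between interclaim times makes all barriers, even history-dependent ones, suboptimal for some positive safety loading and discount rate. The condition on the phases cannot be dropped. Without it, optimality for all discount rates and phase-dependent premium rates still forces the interclaim times to be 1-dependent. The proofs rest on a sharp criterion for Markovian arrivals with phase-type claims. As the discount rate $\delta$ tends to zero, an explicit threshold separates the positive loadings of order $\sqrt\delta$ at which a barrier is optimal from those at which none is.

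**Keywords:** optimal dividend; phase-wise barrier; Markovian arrival process; phase-type distribution.

**MSC 2020:** 60J25, 91G05, 93E20.

## 1. Introduction

De Finetti (1957) proposed to value an insurer by its expected discounted dividends until ruin. Gerber (1969) showed that in the compound Poisson model with exponential claims a barrier strategy is optimal for all premium and discount rates. This fails for some other claim distributions (Azcue and Muler, 2005) and persists for completely monotone densities (Loeffen, 2008). With renewal arrivals a horizontal barrier need not be optimal (Albrecher and Hartinger, 2006), but Gerber's theorem survives if the barrier may move. Mishura and Schmidli (2012) proved this for Erlang interclaim times with observed phases. Tian and Liu (2020) proved it for phase-type interclaim times of order two and treated higher orders by an iteration algorithm; see also Tian and Liu (2022). Miao (2026) proved it for a wide class of interclaim laws, with a barrier depending on the time since the last claim. He also showed that, among claim laws with continuous nondecreasing hazard rate, only the exponential law has this property.

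All of these results assume independent interclaim times. For modulated models with a Brownian part, regime-dependent barriers are optimal under a positive drift condition in every regime (Jiang and Pistorius, 2012; Jiang, 2015), while a regime with negative drift may call for liquidation (Jiang and Pistorius, 2012). Albrecher et al. (2023) computed barrier and band strategies for shot-noise arrivals. If ruin is replaced by capital injection, modulated barriers are optimal for general Markov additive processes (Noba, 2026). In this paper we ask for which arrival processes Gerber's theorem holds.

We take the model of Tian and Liu and let the restart distribution after a claim depend on the phase in which the claim occurred. This gives the Markovian arrival processes of Neuts (1979). Suppose that claims are exponential and that every phase in which a claim can occur can also be entered at a claim. Our main result, Theorem 5.2, states that *phase-wise barriers are optimal for all discount rates and all phase-dependent premium rates if and only if the restart distribution does not depend on the phase*. Under the same assumptions, Theorem 5.3 treats a constant premium rate. There, barriers fail for suitable parameters as soon as two interclaim times are correlated, however weakly. In particular, a Markov-modulated Poisson process with positive intensities satisfies Gerber's theorem only if it is a Poisson process. Without the condition on the phases, optimality for all discount rates and phase-dependent premium rates forces the interclaim times to be 1-dependent, and an example shows that this much dependence can occur.

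These results come from a criterion valid for all Markovian arrival processes and all phase-type claim laws. Let $\mu$ be the mean drift of the surplus and $\sigma^2$ its variance rate under a fair premium. Let $\delta\to0$ with $\eta=\mu/(\sigma\sqrt{2\delta})>0$ fixed. The value function of the approximating Brownian problem has an explicit slope $s(\eta)>1$ at zero, and $s(\eta)\to1$ as $\eta\to0$. The actual model has a boundary layer near zero. It is described by the harmonic function $\varphi$ of the fair surplus process killed at ruin, normalized to have slope one at infinity. Let $\rho$ be the smallest slope of $\varphi$. For small $\delta$, a phase-wise barrier is exactly optimal if $s(\eta)\rho>1$, and no barrier of any kind is optimal if $s(\eta)\rho<1$ (Theorems 4.4 and 4.5). Thus Gerber's theorem requires $\rho=1$. For exponential claims we turn this equality into a linear system, which leads to the renewal property.

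Several ideas are borrowed. The description of the marginal value of surplus by optimal stopping goes back to Karatzas and Shreve (1984) in singular control, and is used for dividends by De Angelis and Ekström (2017) and Miao (2026). Miao also uses nearly fair premiums to exclude barriers for nonexponential claims. Replacing phase-type jumps by linear pieces is standard (Asmussen, 1995), and the Brownian problem is solved in Asmussen and Taksar (1997).

Section 2 sets up the model. Section 3 gives a sufficient condition for the optimality of phase-wise barriers and applies it to renewal models. Section 4 proves the criterion for small discount rates. Section 5 proves the converse to Gerber's theorem and gives examples.

## 2. Models and assumptions

The phase process $J$ takes values in $E=\{1,\dots,n\}$. Let $\mathbf T=(\lambda_{ij})$ be a subintensity matrix, $\lambda_i=-\lambda_{ii}$ and $\mathbf t=-\mathbf T\mathbf e$, where $\mathbf e$ denotes a column of ones. In phase $i$ the process moves to $j\ne i$ without a claim at rate $\lambda_{ij}$, and a claim occurs at rate $t_i$. After that claim, $J$ restarts according to a probability vector $\pi_i=(\pi_{ij})_{j\in E}$.

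Put $\mathbf A=(t_i\pi_{ij})$. We assume throughout that $\mathbf A\neq0$ and that $\mathbf T+\mathbf A$ is irreducible, with stationary law $\theta$. Then $(\mathbf D-\mathbf T)^{-1}$ exists and is nonnegative for every diagonal matrix $\mathbf D\ge0$. Let
$$E_{\rm out}=\{i:t_i>0\},\qquad E_{\rm in}=\{j:t_i\pi_{ij}>0\text{ for some }i\}.$$
We call the model a *renewal model* if $\pi_i$ is the same for all $i\in E_{\rm out}$. Some results of Section 5 assume that
$$E_{\rm out}\subseteq E_{\rm in}.\tag{2.1}$$
This holds for Markov-modulated Poisson processes, and whenever some restart distribution has full support.

Let $N_t$ count the claims. The claim sizes $Y_k>0$ are i.i.d. and independent of $(J,N)$. They are phase-type distributed, with a representation $(\alpha,\mathbf S)$ in which every state can be reached. The premium rate in phase $i$ is $c_i>0$. The uncontrolled surplus and its mean drift are
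$$X_t=x+\int_0^tc_{J_u}\,du-\sum_{k=1}^{N_t}Y_k,\qquad \mu=\sum_{i\in E}\theta_i(c_i-t_i\,\mathbb EY_1).$$
A premium vector is *fair* if $\mu=0$.

The insurer observes the phases and the claims. An admissible strategy is an adapted, nondecreasing, right-continuous process $D$ with $D_{0-}=0$. It must keep $X^D=X-D$ nonnegative before the ruin time $\tau^D=\inf\{t:X_t-D_{t-}<0\}$, and it pays nothing at or after that time. For $\delta>0$ let
$$V_i^D(x)=\mathbb E_{ix}\int_{[0,\infty)}e^{-\delta t}\,dD_t,\qquad V_i(x)=\sup_DV_i^D(x).$$
We write $\tau$ for the ruin time when $D=0$.

A *barrier rule* is an adapted right-continuous process $B\ge0$. It may depend on the whole history of phases and claims, but not on the initial surplus. It pays $D_t=\sup_{u\le t}(X_u-B_u)^+$ until ruin, and we denote its value by $V^B$. It is *optimal* if $V_i^B(x)=V_i(x)$ for all $i$ and $x$. A *phase-wise barrier* is the rule $B_t=b_{J_t}$.

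We regard each claim as a descent at unit speed which takes no real time. The states of a claim in progress are the pairs $(i,l)$, where $i\in E_{\rm out}$ and $l$ is a state of $\mathbf S$. Let $F$ be the set of these pairs. Define an irreducible intensity matrix $Q=(q_{ij})$ on $E\cup F$ by $Q_{EE}=\mathbf T$ and
$$q_{i,(i,l)}=t_i\alpha_l,\qquad q_{(i,l),(i,l')}=S_{ll'},\qquad q_{(i,l),j}=(-\mathbf S\mathbf e)_l\,\pi_{ij},$$
the other entries being zero. Put $c_k=-1$ for $k\in F$, and extend $\theta$ to the positive vector on $E\cup F$ with $\theta Q=0$. Then $\mu=\sum_{i\in E\cup F}\theta_ic_i$.

Let $C=\operatorname{diag}(c_i)$ and $\Delta=\operatorname{diag}(\mathbf 1_E)$. For $f=(f_i)_{i\in E\cup F}$ define
$$\mathscr Lf=Cf'+Qf-\delta\Delta f .$$
Subscripts $E$ and $F$ denote restrictions, vector inequalities are componentwise, and $|\cdot|$ is the maximum norm. Let $K\in F$ be the state in which level zero is crossed at ruin.

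If $f$ is $C^1$ and $(\mathscr Lf)_F=0$, then $f_k(x)$, $k\in F$, is the expected value of $f$ at the end of the claim in progress, with value $f_K(0)$ in case of ruin. Dynkin's formula therefore gives, for $i\in E$ and $H>0$,
$$\begin{aligned}&\mathbb E_{ix}\big[e^{-\delta H}f_{J_H}(X^D_H);\tau^D>H\big]+\mathbb E_{ix}\big[e^{-\delta\tau^D}f_K(0);\tau^D\le H\big]\\&\quad=f_i(x)+\mathbb E_{ix}\int_0^{H\wedge\tau^D}e^{-\delta t}(\mathscr Lf)_{J_t}(X_t^D)\,dt-\mathbb E_{ix}\int_{[0,H]}e^{-\delta t}\bar f'_t\,dD_t .\end{aligned}\tag{2.2}$$
Here $\bar f'_t$ is the mean of $f'_{J_t}$ over the interval crossed by the payment at time $t$. It equals $f'_{J_t}(X^D_t)$ if $D$ is continuous at $t$.

For $\kappa\in\mathbb R^F$ and $\delta\ge0$, conditioning on the first transition shows that
$$y_i(x)=\mathbb E_{ix}\big[e^{-\delta\tau}\kappa_K;\tau<\infty\big],\qquad i\in E\cup F,\tag{2.3}$$
solves $\mathscr Ly=0$ with $y_F(0)=\kappa$. If $\delta>0$, or if ruin is certain, it is the only bounded solution by (2.2).

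**Lemma 2.1.** *Let $f$ be $C^1$ with $(\mathscr Lf)_F=0$.*

*(a) If $f\ge0$, $(\mathscr Lf)_E\le0$ and $f'_E\ge1$, then $V\le f_E$. More precisely, for every admissible $D$ and $H>0$,*
$$V^D_i(x)\le f_i(x)-\mathbb E_{ix}\int_{[0,\infty)} e^{-\delta t}(\bar f'_t-1)\,dD_t,\tag{2.4}$$
$$V^D_i(x)\le \mathbb E_{ix}D_H+\mathbb E_{ix}\big[f_{J_H}(X_H^D);\tau^D>H\big].\tag{2.5}$$

*(b) Let $D$ be the phase-wise barrier strategy with levels $b_j$, started from $(i,x)$. If $f_F(0)\le0$, $(\mathscr Lf)_j=0$ on $[0,b_j]$ for all $j\in E$, and $\bar f'_t\le1$ whenever $D$ pays, then $f_i(x)\le V_i^D(x)$.*

*Proof.* Letting $H\to\infty$ in (2.2) gives (2.4). It also gives (b), since the controlled surplus is then bounded. For (2.5), subtract (2.2) at time $H$ from (2.2) at a time $H'$ and let $H'\to\infty$. ∎

## 3. The optimal phase-wise barrier

### 3.1. The marginal value of surplus

Fix $\delta>0$ and put $\omega=\max_{i\in E}\lambda_i/(\lambda_i+\delta)<1$. For $\kappa\in[0,\infty)^F$ consider the system
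$$w_i(x)=\sup_{0\le z\le\infty}\Big\{\int_0^ze^{-(\lambda_i+\delta)t}\sum_{j\ne i}q_{ij}w_j(x+c_it)\,dt+e^{-(\lambda_i+\delta)z}\Big\},\quad i\in E,\tag{3.1}$$
$$w_F'=Q_{FF}w_F+Q_{FE}w_E,\qquad w_F(0)=\kappa.\tag{3.2}$$
It values a marginal unit of surplus which yields $1$ when it is paid out, and $\kappa_K$ if it is kept until ruin.

**Lemma 3.1.** *The system has a unique bounded continuous solution $w$, which is nondecreasing and continuous in $\kappa$. With $y$ as in (2.3):*

*(i) $y\le w\le1+y$, $w\le\max(1,|\kappa|)$ and $w_E\ge1$, and $w_E(x)=\mathbf e$ for large $x$;*

*(ii) $w$ is Lipschitz, and for $i\in E$ we have $(\mathscr Lw)_i\le0$ a.e., with equality on $\{w_i>1\}$.*

*Proof.* By (3.2),
$$w_F(x)=e^{Q_{FF}x}\kappa+\int_0^xe^{Q_{FF}(x-u)}Q_{FE}w_E(u)\,du .$$
Each component is an average of entries of $\kappa$ and values of $w_E$. Substituting in (3.1) gives an order-preserving contraction, with constant $\omega$, on the bounded continuous functions $w_E$. It is monotone and continuous in $\kappa$, which proves the first assertion.

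The contraction maps $y_E$ to a function at least as large (take $z=\infty$). It maps $1+y_E$ and the constant $\max(1,|\kappa|)$ to functions that are no larger. Together with the choice $z=0$, this proves the inequalities in (i).

For $i\in E$ put $\xi_i=\sum_{j\ne i}q_{ij}w_j-\lambda_i-\delta$, $a=(\lambda_i+\delta)/c_i$ and $I(z)=c_i^{-1}\int_0^ze^{-au}\xi_i(u)\,du$. Then (3.1) reads
$$w_i(x)-1=e^{ax}\Big(\sup_{z\ge x}I(z)-I(x)\Big).\tag{3.3}$$
Since $y(x)\to0$ as $x\to\infty$, we have $\limsup\xi_i\le-\delta$, so $w_i=1$ for large $x$.

The supremum in (3.3) is Lipschitz in $x$ and is locally constant on $\{w_i>1\}$. Differentiating there gives $(\mathscr Lw)_i=0$. On $\{w_i=1\}$ we have $\xi_i\le0$ and $w_i'=0$ a.e., so $(\mathscr Lw)_i=\xi_i\le0$ a.e. These equations and (3.2) also bound $w'$. ∎

**Proposition 3.2.** *There is $\kappa\ge0$ for which the solution $w$ satisfies*
$$\kappa=Q_{FE}\mathbf u,\qquad\text{where }\ \mathbf u=(\delta I-\mathbf T)^{-1}C_Ew_E(0).\tag{3.4}$$
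*Define $f$ by $f'=w$, $f_E(0)=\mathbf u$ and $f_F(0)=0$. Then $V\le f_E$. If for each $i\in E$ the set $\{w_i>1\}$ is an interval $[0,b_i)$, possibly empty, then the phase-wise barrier with levels $b_i$ is optimal.*

*Proof.* Let $\Phi(\kappa)=Q_{FE}\mathbf u$. This map is nonnegative, monotone and continuous. The function $\theta Cy(x)$ has derivative $\delta\theta_Ey_E\ge0$ and tends to zero at infinity. Hence $\theta_EC_Ey_E(0)\le\theta_F\kappa$. Also $\theta_FQ_{FE}=-\theta_E\mathbf T$ and $(\lambda_i+\delta)u_i\ge c_iw_i(0)$. Therefore
$$\theta_F\Phi(\kappa)=\theta_E\big(C_Ew_E(0)-\delta\mathbf u\big)\le\omega\,\theta_EC_Ew_E(0)\le\omega\,(\theta_Ec_E+\theta_F\kappa).$$
The increasing sequence of iterates of $\Phi$ started at $0$ is thus bounded, and its limit satisfies (3.4).

Equation (3.4) says that $(\mathscr Lf)(0)=0$, so $(\mathscr Lf)(x)=\int_0^x\mathscr Lw$. Lemma 3.1 and Lemma 2.1(a) give $V\le f_E$. Under the last hypothesis the $b_i$ are finite, $(\mathscr Lf)_i=0$ on $[0,b_i]$, and $f_i'=1$ on $[b_i,\infty)$. Lemma 2.1(b) completes the proof. ∎

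From now on $\kappa$, $\mathbf u$, $w$ and $f$ are those of Proposition 3.2.

### 3.2. The concavity

Concavity of $f$ propagates upward from a single level.

**Lemma 3.3.** *If $w_F'(\ell)\le0$ for some $\ell\ge0$, then $w$ is nonincreasing on $[\ell,\infty)$.*

*Proof.* Let $m=\max_{i\in E}\operatorname{ess\,sup}_{x\ge\ell}w_i'(x)^+$, which is finite. Differentiating (3.2) gives, for $x\ge\ell$,
$$w_F'(x)=e^{Q_{FF}(x-\ell)}w_F'(\ell)+\int_\ell^xe^{Q_{FF}(x-u)}Q_{FE}w_E'(u)\,du\le m\mathbf e .$$
By (3.1), $w_i(x+\varepsilon)-w_i(x)\le\omega m\varepsilon$ for $i\in E$, $x\ge\ell$ and $\varepsilon>0$. Thus $m\le\omega m$, and $m=0$. ∎

**Theorem 3.4.** *In a renewal model with exponential claims, a phase-wise barrier is optimal for all $c_1,\dots,c_n>0$ and all $\delta>0$.*

*Proof.* Let $\beta$ be the rate of the claim sizes and $\pi$ the restart distribution. All entries of $\kappa$ equal $\beta\pi\mathbf u$. If this number is at most $1$, then $w_E\equiv\mathbf e$ by Lemma 3.1(i). Otherwise $w\le|\kappa|$, so $w_k'(0)=\beta(\pi w_E(0)-\kappa_k)\le0$ for $k\in F$, and $w$ is nonincreasing by Lemma 3.3. In both cases Proposition 3.2 applies. ∎

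For a constant premium rate this is the setting of Tian and Liu (2020, 2022), and the two cases in the proof also appear in Miao (2026). Individual phases may lose money at any rate, so the signs of the phase-wise drifts do not decide whether barriers are optimal.

## 4. Phase-type distributed claims and small discount rates

Fix a fair premium vector $c^0$, and let $c_i=(1+\zeta)c_i^0$ for $i\in E$. Here $\zeta\ge0$ is the safety loading, and $\mu=\zeta\,\theta_Ec^0_E$. A superscript $0$ refers to $\zeta=\delta=0$.

### 4.1. The threshold

Since $\theta c^0=0$, there is a unique vector $h$ with $Qh=-c^0$ and $\theta h=0$. It is not constant, so
$$\sigma^2:=2\,\theta C^0h=\sum_{i\ne j}\theta_iq_{ij}(h_j-h_i)^2>0 .$$

The equation $\mathscr Ly=0$ can be written as $y'=My$, with $M=C^{-1}(\delta\Delta-Q)$. The kernel of $M^0$ is spanned by $\mathbf e$, and $M^0h=\mathbf e$. The equation $M^0v=h$ has no solution, because $\theta C^0h\ne0$. So $0$ is an eigenvalue of $M^0$ of algebraic multiplicity two. There is no other eigenvalue on the imaginary axis, since $Q+rC^0$ is strictly diagonally dominant for imaginary $r\ne0$. In particular, every bounded solution of $\mathscr L^0y=0$ on $[0,\infty)$ converges exponentially fast to a multiple of $\mathbf e$.

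**Lemma 4.1.** *Under $\mathbb P^0$ ruin is certain. Put*
$$\varphi_i(x)=x+h_i-\mathbb E^0_{ix}h_K,\qquad \rho=\inf_{i\in E,\ x\ge0}\varphi_i'(x).$$

*(i) $\varphi$ is the unique solution of $\mathscr L^0\varphi=0$, $\varphi_F(0)=0$, for which $\varphi(x)-x\mathbf e$ is bounded. Moreover $\varphi_i'(x)=\mathbb E^0_{ix}\varphi'_K(0)\to1$ as $x\to\infty$, and*
$$\varphi_i(x)=\lim_{H\to\infty}\mathbb E^0_{ix}[X_H;\tau>H],\qquad i\in E.\tag{4.1}$$

*(ii) The probabilities $\mathbb P^0_{ix}(K=k)$, for $i\in E$, $k\in F$, $x\ge0$, are bounded away from zero. As $x\to\infty$ they have limits $\nu_k>0$, which do not depend on $i$.*

*(iii) $0<\rho\le1$.*

*Proof.* We have $\mathscr L^0(x\mathbf e+h)=0$. So $X_t+h_{J_t}$, set equal to $h_K$ from ruin onward, is a martingale bounded below, and it converges. On $\{\tau=\infty\}$ this is impossible, since infinitely many claims exceed $2|h|+1$. Hence ruin is certain.

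The characterization of $\varphi$ follows from (2.3), and (4.1) follows from (2.2). The derivative $\varphi'=M^0\varphi$ is a bounded solution of $\mathscr L^0y=0$, so it has the form (2.3) and converges. Its limit is $\mathbf e$ because $\varphi-x\mathbf e$ is bounded. This proves (i).

By irreducibility, $\mathbb P^0_{k',1}(K=k)>0$ for all $k',k\in F$: the chain can move quickly to $k$ and stay there. From $x\ge1$ the surplus must cross level $1$ in some state of $F$. From $i\in E$ and $x<1$ it reaches level $1$ with probability at least $e^{-\lambda_i/c_i^0}$. This gives the lower bound in (ii). The limits exist because these probabilities form a bounded solution.

Finally, $\varphi_F'(0)=Q_{FE}\varphi_E(0)$ is nonnegative by (4.1), and it is nonzero because $\varphi'\to\mathbf e$. So (iii) follows from (i) and (ii). ∎

The number $\rho$ is determined by a linear differential system with constant coefficients. Define
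$$\eta=\frac{\mu}{\sigma\sqrt{2\delta}},\qquad s(\eta)=\Big(\eta+\sqrt{1+\eta^2}\Big)^{2\eta/\sqrt{1+\eta^2}} .$$
The function $s$ increases strictly from $s(0)=1$ to infinity. The *threshold* $\eta^*\in[0,\infty)$ is the solution of
$$s(\eta^*)\,\rho=1 .$$
Thus $\eta^*>0$ exactly when $\rho<1$.

### 4.2. Bounds for the value function

We use two continuity facts. First, the function (2.3) is continuous in $(\zeta,\delta)\in[0,\infty)^2$, locally uniformly in $x$. To see this, use the same phases and claims for all $\zeta$. If ruin occurs for a given $\zeta$, then almost surely it occurs at the same claim and in the same state for all nearby loadings, because the holding times within a claim have densities. If ruin does not occur, then almost surely $\zeta>0$ and $\inf_{t>0}X_t/t>0$ by the strong law, so ruin does not occur for nearby loadings either. This gives the continuity of $y(0)$, and $y(x)=e^{Mx}y(0)$.

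Second, for small $(\zeta,\delta)$ the spectrum of $M$ consists of two eigenvalues near $0$, a stable part and an unstable part. The corresponding projections $P_0$, $P_-$, $P_+$ are continuous in $(\zeta,\delta)$. For some $\gamma>0$, uniformly in small $(\zeta,\delta)$,
$$\|e^{Mx}P_-\|+\|e^{-Mx}P_+\|=O(e^{-\gamma x}),\qquad x\ge0.\tag{4.2}$$

**Lemma 4.2.** *Let $\delta\to0$, $\zeta\to0$ and $\eta\to\eta_\infty\in(0,\infty]$ along a sequence. Eventually the two small eigenvalues of $M$ are real, $r_-<0<r_+$, with eigenvectors $v_\pm\to\mathbf e$, and:*

*(i) $r_+/|r_-|\to p:=\big(\eta_\infty+\sqrt{1+\eta_\infty^2}\big)^{-2}\in[0,1)$;*

*(ii) the solution $Z(x)=(e^{r_+x}v_+-e^{r_-x}v_-)/(r_+-r_-)$ of $\mathscr LZ=0$ satisfies $Z(x)\to x\mathbf e+h$ and $Z'(x)\to\mathbf e$, locally uniformly on $\mathbb R$;*

*(iii) $e^{-r_-x}\,\mathbb E_{ix}[e^{-\delta\tau};\tau<\infty,K=k]\to\mathbb P^0_{ix}(K=k)$, uniformly in $x\ge0$.*

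*Proof.* Let $\chi(r)$ be the Perron eigenvalue of $Q+rC-\delta\Delta$, and let $v(r)$ be its right eigenvector with $\theta v=\theta\mathbf e$. Both are analytic in $(r,\zeta,\delta)$. We have $v=\mathbf e$ when $r=\delta=0$, and differentiating the eigenvalue equation gives $\partial_rv=h$ at the origin. Hence, as $(r,\zeta,\delta)\to0$,
$$(\theta\mathbf e)\chi(r)=r\,\theta Cv-\delta\,\theta\Delta v=\mu r+\big(\tfrac12\sigma^2+o(1)\big)r^2-(1+o(1))\delta .$$
So $\chi(0)<0$, while eventually $\chi(\pm r_0)>0$ for any fixed small $r_0>0$. Thus $\chi$ has zeros $r_-<0<r_+$ tending to $0$. They are eigenvalues of $M$, with eigenvectors $v_\pm=v(r_\pm)$.

The numbers $z=\sigma r_\pm/\sqrt{2\delta}$ satisfy $(1+o(1))z^2+2\eta z=1+o(1)$, which gives (i). Part (ii) holds because $Z(x)$ is a difference quotient of $r\mapsto e^{rx}v(r)$.

For (iii), let $y$ be the expectation in question, and $y^0$ its locally uniform limit. Since $y$ is bounded, $P_+y=0$ and $P_0y(x)=ae^{r_-x}v_-$ for some number $a$. Here $av_-=P_0y(0)\to P_0^0y^0(0)=\nu_k\mathbf e$. By (4.2),
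$$e^{-r_-x}y(x)-y^0(x)=av_--\nu_k\mathbf e+O(e^{-\gamma x/2}).$$
Together with the locally uniform convergence, this proves (iii). ∎

**Lemma 4.3.** *Let $\delta\to0$ and $\eta\to\eta_\infty\in(0,\infty)$ along a sequence. Put $s=s(\eta_\infty)$ and $L=|h|+1$. Eventually there are functions $W$ satisfying the hypotheses of Lemma 2.1(a) such that, locally uniformly,*
$$W_i(x)\to s(x+L+h_i),\qquad W_i'(x)\to s.$$
*There are also horizontal barriers $b$ such that, for all $i\in E$ and $x\ge0$,*
$$\liminf V_i^b(x)\ge s\varphi_i(x)\ge s(x-2L).$$

*Proof.* Note that $\zeta\to0$. Since $v_\pm\to\mathbf e$, we have, uniformly in $x\in\mathbb R$,
$$Z_i'(x)=(1+o(1))\,\frac{r_+e^{r_+x}+|r_-|e^{r_-x}}{r_++|r_-|}.$$
The fraction is smallest at $x_\delta=2\log(|r_-|/r_+)/(r_++|r_-|)\to\infty$. Its minimum tends to $p^{(1-p)/(1+p)}=1/s$. So
$$W(x)=Z(x+L)\Big/\inf_{i\in E,\,u\in\mathbb R}Z_i'(u)$$
has the stated limits. It is eventually nonnegative, because it increases and $Z(L)\to L\mathbf e+h>0$.

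Let $b=x_\delta+L$. Eventually $Z(-L)<0$, so Lemma 2.1(b) gives $V^b_i(x)\ge Z_i(x-L)/\max_{j\in E}Z_j'(x_\delta)$ for $x\le b$. The right side tends to $s(x-L+h_i)\ge s(x-2L)$, locally uniformly.

For fixed $x$ and $H$, the barrier is eventually out of reach before time $H$. The Markov property, the coupling above and Fatou's lemma give
$$\liminf V_i^b(x)\ge s\,\mathbb E^0_{ix}[X_H-2L;\tau>H].$$
Let $H\to\infty$ and use (4.1). ∎

### 4.3. The non-optimality

**Theorem 4.4.** *Let the claims be phase-type distributed and $0<\eta_0\le\eta_1<\eta^*$. There are $\delta_0,\varepsilon>0$ such that, whenever $\delta<\delta_0$ and $\eta\in[\eta_0,\eta_1]$, every barrier rule $B$ satisfies*
$$\sup_{i\in E,\,x\ge0}\big(V_i(x)-V_i^B(x)\big)\ge\varepsilon .$$

*Proof.* Otherwise there is a sequence with $\delta\to0$ and $\eta\to\eta_\infty\in(0,\eta^*)$, together with barrier rules for which the supremum tends to zero. Let $s=s(\eta_\infty)$, so that $1<s<1/\rho$. Fix $i$, $x$ and $H$, let $\bar c$ bound all the premium rates, and put
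$$\mathcal A=\Big\{\inf_{t\le H}B_t<x+\bar cH\Big\}.$$

We first show that $\mathbb P_i(\mathcal A)\to0$. Run the same rule from a surplus $x'\ge4(x+\bar cH)$. Let $\mathcal G$ be the event that the claims up to time $H$ total at most $x'/4$. On $\mathcal A\cap\mathcal G$ we have $D_H\ge x'/2$. Indeed, the uncontrolled surplus stays above $3x'/4$ on $[0,H]$, while the controlled surplus is either ruined or brought below $x'/4$. By (2.4) for $W$ and Lemma 4.3,
$$s(x'-2L)-o(1)\le V_i^B(x')\le s(x'+2L)-(s-1)\frac{x'}2\,\mathbb P_i(\mathcal A\cap\mathcal G)+o(1).$$
Therefore
$$\limsup\mathbb P_i(\mathcal A)\le\mathbb P_i(\mathcal G^c)+\frac{8sL}{(s-1)x'},$$
and the right side tends to zero as $x'\to\infty$.

Now start from $x$. Outside $\mathcal A$ nothing is paid up to time $H$, and in every case $D_H$ and $X_H^D$ are at most $x+\bar cH$. Thus (2.5) for $W$ gives
$$\limsup V_i^B(x)\le s\,\mathbb E^0_{ix}[X_H+2L;\tau>H].$$
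Letting $H\to\infty$, we obtain $\limsup V_i(x)\le s\varphi_i(x)$. By Lemma 4.3, $V_i(x)\to s\varphi_i(x)$ for all $i$ and $x$.

An initial lump sum is always allowed, so $V_i(x_2)-V_i(x_1)\ge x_2-x_1$ for $x_2>x_1$. Hence $s\varphi_i'\ge1$ for all $i\in E$. This contradicts $s\rho<1$. ∎

The only competitors used in this proof are initial lump sums and horizontal barriers. The theorem therefore also holds when the phases after time $0$ are hidden and $V$ is the value for an insurer who observes only $X$.

### 4.4. The optimality

**Theorem 4.5.** *Let the claims be phase-type distributed, $\eta_1>\eta^*$ and $\bar\zeta<\infty$. There is $\delta_0>0$ such that a phase-wise barrier is optimal whenever $\delta<\delta_0$, $\eta\ge\eta_1$ and $\zeta\le\bar\zeta$. In particular, for fixed premium rates with $\mu>0$, a phase-wise barrier is optimal for all sufficiently small $\delta$.*

*Proof.* Take a sequence of such parameters with $\delta\to0$, $\zeta\to\zeta_\infty$ and $\eta\to\eta_\infty\in[\eta_1,\infty]$. By compactness, Lemma 3.3 and Proposition 3.2, it suffices to find, along a subsequence, levels $\ell$ with
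$$w_E>1\ \text{ on }[0,\ell],\qquad w_F'(\ell)\le0.\tag{4.3}$$

The value is nondecreasing in $\zeta$, since additional premium can be paid out at once. Also $\mathbf u\ge V(0)$. Applying Lemma 4.3 with a smaller loading gives
$$\liminf\mathbf u\ge s(\eta')\varphi_E(0)\qquad\text{for every }0<\eta'<\eta_\infty.\tag{4.4}$$

*Case 1: $\zeta_\infty=0$.* Choose $s'$ with $1/\rho<s'<s(\eta_1)$. By (3.4) and (4.4), eventually $\kappa\ge s'Q_{FE}\varphi_E(0)=s'\varphi'_F(0)$. Choose $\varepsilon>0$ so small that
$$s'\rho e^{-2\varepsilon}>1,\qquad p^2e^{p\varepsilon}<e^{-\varepsilon},$$
and put $\ell=\varepsilon/|r_-|$. By Lemmas 3.1(i), 4.1(i) and 4.2(iii), uniformly in $x$,
$$w_i(x)\ge s'\,\mathbb E_{ix}\big[e^{-\delta\tau}\varphi_K'(0);\tau<\infty\big]=s'e^{r_-x}\big(\varphi_i'(x)+o(1)\big).$$
So eventually $w_E>1$ on $[0,2\ell]$. On this interval $w'=Mw$ and $f'=Mf$.

Put $\Gamma=1+|\kappa|$. Then $|w|\le\Gamma$, and $f(0)=O(\Gamma)$ by (3.4). By (4.2), the vector
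$$(P_-+P_+)w(\ell)=e^{M\ell}P_-w(0)+e^{-M\ell}P_+w(2\ell)$$
is $O(\Gamma e^{-\gamma\ell})=o(\Gamma r_-^2)$, and so is its image under $M$.

Write $P_0f(x)=aZ(x)+a'e^{r_-x}v_-$. The vectors $Z(0)$ and $v_-$ converge to the linearly independent vectors $h$ and $\mathbf e$, so $a'=O(\Gamma)$. Consequently
$$w(\ell)=aZ'(\ell)+O(\Gamma|r_-|),\qquad w'(\ell)=aZ''(\ell)+O(\Gamma r_-^2).\tag{4.5}$$
By Lemma 4.2(i),
$$Z'(\ell)\to\frac{pe^{p\varepsilon}+e^{-\varepsilon}}{1+p}\,\mathbf e,\qquad\frac{Z''(\ell)}{|r_-|}\to\frac{p^2e^{p\varepsilon}-e^{-\varepsilon}}{1+p}\,\mathbf e<0.$$

For $i\in E$ we have $w_i(\ell)\ge\max(1,y_i(\ell))$. By Lemmas 4.1(ii) and 4.2(iii), this is at least a positive constant times $\Gamma$. The first relation in (4.5) now gives $\liminf a/\Gamma>0$. The second then gives $w'(\ell)<0$ eventually, which proves (4.3).

*Case 2: $\zeta_\infty>0$.* Here $\eta_\infty=\infty$. Since $Q_{FE}\varphi_E(0)\neq0$, (4.4) shows that $|\kappa|\to\infty$. Pass to a subsequence with $\kappa/|\kappa|\to\hat\kappa$. By Lemma 3.1(i), $w/|\kappa|$ converges locally uniformly to
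$$\hat y_i(x)=\mathbb E_{ix}[\hat\kappa_K;\tau<\infty],$$
computed with loading $\zeta_\infty$. This function is strictly positive by irreducibility. By (3.2), also $w_F'/|\kappa|\to\hat y_F'$.

The matrices $\big(\mathbb P_{kx}(\tau<\infty,K=k')\big)_{k,k'\in F}$ form a semigroup $e^{Ux}$, by the strong Markov property at downward crossings. Their entries are positive for $x>0$, and they tend to zero because the drift is positive. Hence the Perron root $r$ of $U$ is negative. By the Perron–Frobenius theorem, $e^{-rx}\hat y_F'(x)=e^{-rx}Ue^{Ux}\hat\kappa$ tends to a strictly negative vector. Fix $\ell$ with $\hat y_F'(\ell)<0$. Then (4.3) holds eventually. ∎

## 5. Exponentially distributed claims

Let the claim sizes be exponential with rate $\beta$. Then $F$ is a copy of $E_{\rm out}$, and we write $\bar\imath$ for the copy of $i$.

### 5.1. The vanishing of the threshold

**Lemma 5.1.** *Let $c\in(0,\infty)^n$ be a fair premium vector. Then $\rho=1$ if and only if there are $g,\psi\in\mathbb R^n$ with*
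$$(\mathbf T+\mathbf A)g=\mathbf t/\beta-c,\qquad(\beta C_E-\mathbf T)\psi=\mathbf Ag,\qquad\psi\ge0,\qquad\psi=0\text{ on }E_{\rm in}.\tag{5.1}$$
*Under (2.1), this holds if and only if $\pi_i(-\mathbf T)^{-1}c$ is the same for all $i\in E_{\rm out}$.*

The last quantity is the expected premium earned between a claim in phase $i$ and the following claim.

*Proof.* Given $g$ and $\psi$ with $\psi=0$ on $E_{\rm in}$, put
$$\tilde\varphi_i(x)=x+\frac1\beta+g_i-\psi_ie^{-\beta x},\qquad\tilde\varphi_{\bar\imath}(x)=x+(\pi_ig)(1-e^{-\beta x}).\tag{5.2}$$
Then $\tilde\varphi_F(0)=0$, $(\mathscr L^0\tilde\varphi)_F=0$ and
$$(\mathscr L^0\tilde\varphi)_E=\big[(\mathbf T+\mathbf A)g-\mathbf t/\beta+c\big]+e^{-\beta x}\big[(\beta C_E-\mathbf T)\psi-\mathbf Ag\big].\tag{5.3}$$
If (5.1) holds, then $\tilde\varphi=\varphi$ by Lemma 4.1(i), and $\rho=1$.

Conversely, let $\rho=1$ and $d=\varphi'-\mathbf e$, so that $d_E\ge0$. Each translate of $d$ is a bounded solution of $\mathscr L^0y=0$. Hence
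$$d_i(x+x')=\mathbb E^0_{ix'}\,d_K(x).\tag{5.4}$$
Letting $x'\to\infty$ gives $\sum_k\nu_kd_k(x)=0$ for all $x$. Differentiate this identity and use $d_{\bar\imath}'=\beta(\pi_id_E-d_{\bar\imath})$. We get
$$\sum_{i\in E_{\rm out}}\nu_{\bar\imath}\,\pi_id_E(x)=0.$$
Since $\nu>0$ and $d_E\ge0$, it follows that $d_j\equiv0$ for $j\in E_{\rm in}$.

Therefore $d_F(x)=e^{-\beta x}d_F(0)$, and (5.4) with $x'=0$ gives $d_E(x)=e^{-\beta x}d_E(0)$. So $\varphi_E$ has the form (5.2), with $\psi=d_E(0)/\beta\ge0$. The same is true of $\varphi_F$, which is determined by $\varphi_E$. Now (5.3) yields (5.1).

Assume (2.1) and (5.1). For $i\in E_{\rm out}$ we have $\psi_i=0$, so $(\mathbf Ag)_i=-\sum_{j\ne i}\lambda_{ij}\psi_j\le0$. The other entries of $\mathbf Ag$ vanish. Thus $\psi=(\beta C_E-\mathbf T)^{-1}\mathbf Ag\le0$, which forces $\psi=0$ and $\mathbf Ag=0$. The first equation in (5.1) gives $g=(-\mathbf T)^{-1}c-\mathbf e/\beta$. Hence $\pi_i(-\mathbf T)^{-1}c=1/\beta$ on $E_{\rm out}$.

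Finally, suppose that $\pi_i(-\mathbf T)^{-1}c$ is constant on $E_{\rm out}$. The constant is $1/\beta$, because $\theta_E\mathbf A(-\mathbf T)^{-1}c=\theta_Ec=\theta_E\mathbf t/\beta$. Then $g=(-\mathbf T)^{-1}c-\mathbf e/\beta$ and $\psi=0$ solve (5.1). ∎

### 5.2. The converse to Gerber's theorem

**Theorem 5.2.** *Let the claims be exponential. Under (2.1) the following are equivalent.*

*(i) The model is a renewal model.*

*(ii) For all $c_1,\dots,c_n>0$ and all $\delta>0$, a phase-wise barrier is optimal.*

*(iii) For all $c_1,\dots,c_n>0$ with $\mu>0$ and all $\delta>0$, some barrier rule is optimal.*

*Without (2.1), (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii) still holds, and (iii) implies that the phases entered at successive claims are independent. In particular, (iii) implies that the interclaim times are 1-dependent.*

*Proof.* Theorem 3.4 gives (i) $\Rightarrow$ (ii), and (ii) $\Rightarrow$ (iii) is clear. Assume (iii). By Theorem 4.4, $\rho=1$ for every fair $c\in(0,\infty)^n$. Put $\mathbf G=(-\mathbf T)^{-1}$.

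Under (2.1), Lemma 5.1 gives $(\pi_i-\pi_j)\mathbf Gc=0$ for all $i,j\in E_{\rm out}$ and all fair $c$. Every positive vector has a fair multiple, so the fair vectors span $\mathbb R^n$. Hence $\pi_i=\pi_j$.

Now drop (2.1). The system (5.1) is solvable for every fair $c>0$, and we extend this to fair $c\ge0$. The first equation determines $g$ continuously in $c$, up to a term $a\mathbf e$. This term changes $\psi$ by $a(\beta C_E-\mathbf T)^{-1}\mathbf t$. The vector $(\beta C_E-\mathbf T)^{-1}\mathbf t$ is strictly positive and continuous in $c\ge0$, since it is the Laplace transform of the premium earned until the first claim. So the condition $\psi_j=0$ for one $j\in E_{\rm in}$ determines $a$ continuously, and (5.1) passes to the limit.

Write $R=E_{\rm in}$, and take a fair $c\ge0$ supported on $R$. Then $C_E\psi=0$, and (5.1) becomes
$$\psi=\mathbf G\mathbf Ag,\qquad g=\mathbf Gc-\mathbf e/\beta+\psi .$$
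The columns of $\mathbf G\mathbf A$ outside $R$ vanish, and $\mathbf P=(\mathbf G\mathbf A)_{RR}$ is the transition matrix of the phases entered at successive claims. Restricting to $R$ gives
$$0=\psi_R=\mathbf Pg_R=\mathbf P\,\mathbf G_{RR}\,c_R-\mathbf e/\beta .$$
These vectors $c_R$ span $\mathbb R^R$. The matrix $\mathbf G_{RR}$ is invertible, being the inverse of a Schur complement of $-\mathbf T$. So the range of $\mathbf P$ consists of the constant vectors, and all rows of $\mathbf P$ are equal.

The phases entered at successive claims are therefore independent. Given these phases, the interclaim times are independent, and the law of each depends only on the two phases at its ends. This proves 1-dependence. ∎

We turn to a constant premium rate. Let $\mathcal T=(-\mathbf T)^{-1}\mathbf e$ be the vector of expected times to the next claim.

**Theorem 5.3.** *Let the claims be exponential, and let the premium rate $c$ be the same in all phases.*

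*(a) Under (2.1), $\eta^*>0$ if and only if $\pi_i\mathcal T$ is not constant on $E_{\rm out}$. This is the case whenever two interclaim times are correlated. If $\eta^*>0$, then for every sufficiently small $\delta$ there is an interval of positive safety loadings at which no barrier rule is optimal.*

*(b) For a Markov-modulated Poisson process with positive intensities, phase-wise barriers are optimal for all $c$ and $\delta$ if and only if the intensities are equal.*

*(c) For $n=2$, phase-wise barriers are optimal for all $c$ and $\delta$ if and only if the model is a renewal model or $t_1=t_2$.*

*Proof.* The equivalence in (a) is Lemma 5.1. If $\pi_i\mathcal T$ is constant, then each interclaim time after the first has constant conditional mean given the earlier ones, so no two are correlated. The last assertion of (a) is Theorem 4.4.

If all $t_i$ are equal, the function $f$ of the one-phase model, used in every phase, satisfies both parts of Lemma 2.1. So a horizontal barrier is optimal. Together with Theorem 3.4, this proves sufficiency in (b) and (c).

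If the $t_i$ are not all equal, then $\mathcal T$ is not constant, because $-\mathbf T\mathcal T=\mathbf e$. In (b), condition (2.1) holds and $\pi_i\mathcal T=\mathcal T_i$, so (a) applies. In (c), a model that is not a renewal model has $E_{\rm out}=E$ and $\pi_1\ne\pi_2$, and hence $E_{\rm in}=E$. Then $(\pi_1-\pi_2)\mathcal T\neq0$, and (a) applies again. ∎

### 5.3. Examples

**Example 5.4.** Consider a Markov-modulated Poisson process with intensities $t_1=3/4$ and $t_2=5/4$, and switching rates $\lambda_{12}=\lambda_{21}=3/16$. Let $\beta=1$, so that the fair constant premium rate is $1$. Substitution in $\mathscr L^0\varphi=0$ verifies that
$$\varphi_1=x+2-\tfrac12e^{-x/2},\qquad\varphi_2=x+\tfrac23+\tfrac16e^{-x/2},$$
$$\varphi_{\bar1}=x+1-e^{-x/2},\qquad\varphi_{\bar2}=x-\tfrac13+\tfrac13e^{-x/2}.$$
Hence $\rho=\varphi_2'(0)=11/12$, $\sigma^2=7/3$ and $\eta^*\approx0.212$. Take the loading $\zeta=k\sqrt\delta$ with $\delta$ small, and put $k^*=\sqrt2\,\sigma\eta^*\approx0.457$. A phase-wise barrier is optimal if $k>k^*$, and no barrier rule is optimal if $0<k<k^*$.

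**Example 5.5.** The renewal property in Theorem 5.2 concerns what the insurer observes, and not only the law of the claims. Let
$$\mathbf T=\begin{pmatrix}-3&1\\2&-2\end{pmatrix},\qquad\pi=\big(\tfrac12,\tfrac12\big).$$
Since $\pi\mathbf T=-\pi$, the claims arrive as a Poisson process of rate one. Here $\mathcal T=(3/4,5/4)^\top$. By Theorem 3.4, phase-wise barriers are always optimal.

Now reveal each restart phase one claim earlier. The observed phase becomes a pair $(i,j)$, where $j$ is the next restart phase. The claims are still Poisson, and (2.1) holds. After a claim in phase $(1,j)$, the expected time to the next claim is $\mathcal T_j$, which depends on $j$. By Theorem 5.3(a), there are a constant premium rate and a discount rate for which no barrier rule is optimal.

**Example 5.6.** Condition (2.1) cannot be dropped from Theorem 5.2 or Theorem 5.3(a). Take three phases with the following transitions.

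- Phase 1 ends either with a claim followed by a restart in phase 1, or with a move to phase 2.
- Phase 2 ends with a claim followed by a restart in phase 3.
- Phase 3 ends with a move to phase 1, without a claim.

This is not a renewal model. A visit to phase 2 lengthens two consecutive interclaim times, so these are positively correlated. Nevertheless, a phase-wise barrier is optimal for all $c_1,c_2,c_3,\delta>0$. By Proposition 3.2, it suffices to show that $w_1$, $w_2$ and $w_3$ are nonincreasing.

Fix $x_0$ and let $m=\max_{x\ge x_0}w_1(x)\ge1$. By (3.1), $w_3\le m$ on $[x_0,\infty)$. Call a state $j$ *good* if $e^{\beta x}(w_j(x)-m)$ is nonincreasing on $[x_0,\infty)$. The states $\bar1$ and $\bar2$ are good, because $w_{\bar1}'=\beta(w_1-w_{\bar1})$ and $w_{\bar2}'=\beta(w_3-w_{\bar2})$. Since $m\ge1$, (3.1) can be written as
$$w_i(x)-m=\sup_z\Big\{\int_0^ze^{-(\lambda_i+\delta)t}\sum_{j\ne i}q_{ij}\big(w_j(x+c_it)-m\big)\,dt-a_i(z)\Big\}$$
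with $a_i(z)\ge0$. So a phase is good if all of its successors are good. Hence phase 2 is good, and then so is phase 1. As $w_1-m$ vanishes somewhere on $[x_0,\infty)$, we get $w_1(x_0)\ge m$. Thus $w_1$ is nonincreasing. By (3.1) so is $w_3$, and $w_3(0)\le w_1(0)$.

By (3.1), $w_2$ is nonincreasing provided $w_{\bar2}$ is either nonincreasing or at most $1$. If $w_3\equiv1$, then $w_{\bar2}=1+(\kappa_{\bar2}-1)e^{-\beta x}$ is of one of these two kinds.

Suppose instead that $\{w_3>1\}=[0,b)$ with $b>0$. Since $w_{\bar2}''\le-\beta w_{\bar2}'$ a.e., it suffices to show that $w_{\bar2}'(0)\le0$, that is, $\kappa_{\bar2}=\beta f_3(0)\ge w_3(0)$. We know that
$$1<w_3(0)\le w_1(0)\le\max(\kappa_{\bar1},\kappa_{\bar2}).$$
So we may assume that $w_1(0)\le\kappa_{\bar1}=\beta f_1(0)$, and then $\beta f_1\ge w_1$ everywhere. By (3.3) and the monotonicity of $w_1$, we have $\lambda_3w_1(b)\ge\lambda_3+\delta$. The equation $(\mathscr Lf)_3(b)=0$ gives
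$$(\lambda_3+\delta)\beta f_3(b)\ge\lambda_3\beta f_1(b)\ge\lambda_3+\delta .$$
Hence $d=\beta f_3-w_3$ satisfies $d(b)\ge0$. On $[0,b)$ we have $c_3d'-(\lambda_3+\delta)d=-\lambda_3(\beta f_1-w_1)\le0$. Therefore $d(0)\ge0$, as required.

## 6. Conclusion

For exponential claims and under (2.1), the renewal models are exactly the Markovian arrival models in which barriers are optimal for all discount rates and all phase-dependent premium rates. Under the same assumptions, with a constant premium rate, any correlation between interclaim times excludes barriers for some parameters. The obstruction lies at small surplus and is not visible in the Brownian approximation. For phase-type claims it is measured by the single number $\rho$, which gives a sharp threshold for the safety loading as $\delta\to0$.

We have not treated the borderline case $\eta=\eta^*$. Nor have we classified the models in which barriers are optimal for all parameters when (2.1) fails, or when only constant premium rates are allowed, beyond the cases in Theorem 5.3.
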